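# What do sparsity and reconstruction error certify? A direct-sum theorem for sparse autoencoders and the exact law of feature recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse autoencoder (SAE) is trained to reconstruct a sum of features, and is then read as if it had reconstructed each feature separately. We ask when this reading is justified.

We prove that sparse codes split. Let the input be a sum of weakly dependent components spread over $\mathbb R^d$, with total energy $k=o(d)$. Let the dictionary have at most $d(d/k)^{o(1)}$ atoms, of which $L=O(k)$ are active on average. The atoms, the encoder, the coefficients and the reconstruction error $\mathcal E$ are arbitrary. Project out a random subspace of dimension $o(d)$, computed from the SAE alone. The active atoms can then be divided into disjoint groups, one per component, so that reconstructing each component from its own group has total error at most $\mathcal E+o(k)$. The exponents in the conditions on width and dependence cannot be improved.

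Two consequences follow. First, for independent components of any shape, the optimal sparsity–error frontier on superposed inputs equals the frontier on isolated components, up to $o(k)$. Second, for equally frequent features of unit amplitude, we determine exactly the recovery rate that sparsity and error guarantee. For $L\ge k$ and a cosine threshold $t\ge1/\sqrt2$, it is
$$\Big(2-\frac Lk-\frac{\mathcal E}{(1-t^2)k}\Big)_+ .$$
This gives a certificate across training seeds that never compares the two dictionaries.

**Limitations.** The remainder terms decay slowly and give no useful number at present model sizes. The certificate needs $k$ and concerns the projected dictionary. Without the projection it is false.

**Keywords:** sparse autoencoders; superposition; direct sum; feature recovery; certificates.

## Executive summary

**Question.** Tajfar and Tajfar [1] give conditions under which a recovered feature stays recovered when the dictionary changes. Their conditions use both dictionaries, and on their trained runs they certify no feature non-trivially. They ask for a bound from properties of training alone (their open problem 4), and for certificates based on subspaces (problem 5). Every run reports its sparsity and its error. What do these two numbers force?

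**Sources.** The recovery rate is that of Chen et al. [6], who analyse a particular training algorithm. The closest guarantees that do not depend on the algorithm are these.

- Garfinkle and Hillar [2] prove stable uniqueness at the true sparsity, for sufficiently small error.
- Gribonval, Jenatton and Bach [3] prove local identifiability. Sulam, You and Zhu [4] study dictionaries with extra atoms.
- Peng, Kleinberg and Garg [5] prove recovery at the true sparsity when the learned dictionary has a lower restricted isometry property. A factor $2$ in sparsity already appears in their result on exact reconstruction by smaller dictionaries.

These results need no projection, and ours do not contain them. To our knowledge, none covers arbitrary dictionaries with excess sparsity and constant relative error, or finds the exact trade-off.

Mencattini et al. [7] study the converse question of what monosemanticity costs when features co-occur. Michaud et al. [8] model SAE loss as a sum over features. Experiments show that good reconstruction can coexist with poor recovery [9], and that seed dependence has low-rank structure [10, 11]. Delisle and Tan [11] improve reproducibility by removing one principal direction of the data. Proof techniques are credited where they are used.

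**Main results.**

1. *Splitting* (Theorem 4.1). Every sparse code divides among the components of its input, with almost no extra error.
2. *Additivity* (Theorem 5.1). Coding independent components jointly gains almost nothing over coding them one at a time.
3. *Certificates* (Theorem 6.2, Corollary 6.3). Sparsity and error bound the recovery rate, the precision of the active latents and the disagreement between seeds. Beyond $L=2k$ they still certify recovery by spans of few atoms.
4. *Sharpness* (Theorem 7.2, Proposition 7.3). The recovery law is attained at every feasible sparsity and error. The projection, the width condition and the dependence condition are all needed.

**What was verified.** All proofs are given in full, apart from the two standard tools in §3.1. They have not been refereed or machine-checked. No experiments were run.

**What failed or is open.** We do not obtain useful finite-size constants. For polynomially overcomplete features we show that the law changes, but we do not determine it.

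## Roadmap

Sections 1–3 give notation, definitions and three short lemmas. Section 4 proves the splitting theorem. Sections 5 and 6 derive additivity and the certificates from it. Section 7 gives the matching constructions, and Section 8 lists contributions and open problems.

## 1 Notation and conventions

Logarithms are natural, $[M]=\{1,\dots,M\}$, $u_+=\max(u,0)$ and $\hat a=a/\|a\|$. The standard basis vectors are $e_i$. A cosine involving the zero vector is $0$. For a subspace $U$, $\Pi_U$ is the orthogonal projection onto $U$, and $Q_U=I-\Pi_U$.

We write $P_Z$ for the law of $Z$, $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. A set with law $\mu_p$ contains each element of $[M]$ independently with probability $\min(p,1)$.

A variable is *generated from $Z$* if it is a function of $Z$ and fresh independent randomness. When we apply a coupling to a variable that already exists, the other side is generated from its conditional law under the coupling.

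## 2 Definitions

**Definition 2.1 (D1: source).** A *source* is a finite sequence $X=(X_j)_j$ of random vectors in the unit ball of $\mathbb R^d$, called *components*. The input is $x=\sum_jX_j$. The *energy* is $k=\sum_j\mathbb E\|X_j\|^2$, and we assume $k\ge1$. A *load* is a number $\sigma\in(0,1)$ with
$$\sum_j\mathbb E\,X_jX_j^\top\preceq\sigma I,\qquad \sum_j\|\mathbb EX_j\|^2\le\sigma k. \tag{1}$$
Taking traces gives $\sigma\ge k/d$. We put $\Lambda=\log(1/\sigma)$. Dependence is measured by the *total correlation*
$$\mathcal C=\mathrm{KL}\Big(P_X\,\Big\|\,\bigotimes_jP_{X_j}\Big).$$

Components may have any amplitudes in $[0,1]$, may lie on curved or multi-dimensional features, or may be small noise terms.

**Definition 2.2 (D2: feature model).** Let $V$ have unit, pairwise non-parallel columns $v_1,\dots,v_n$. A source is a *feature model* if each $X_j$ takes values in $\{0,\pm v_1,\dots,\pm v_n\}$ and $\sum_j\Pr(X_j=\pm v_i)=k/n$ for every $i$. As in [1, 6], for a dictionary $A$ with atoms $a_m$,
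$$c_i(A)=\max_m|\cos(a_m,v_i)|,\qquad \mathrm{FRR}_t(A)=\tfrac1n\#\{i:c_i(A)\ge t\}.$$

One example is a sum of $k$ independent uniform features, which up to scaling is the data of [1]. Another activates each feature independently with probability $k/n$.

In a feature model, $\sigma=k\|V\|_{\rm op}^2/n$ satisfies (1). The first condition is immediate. The second follows from Cauchy–Schwarz: for unit $u$, $(\mathbb E\langle u,X_j\rangle)^2\le\sigma\Pr(X_j\ne0)$.

**Definition 2.3 (D3: coder).** A *coder* consists of atoms $a_1,\dots,a_M\in\mathbb R^d$, a bias $b\in\mathbb R^d$, and a random *active set* $T\subseteq[M]$ having any joint law with $X$. For $S\subseteq[M]$ let $A_S=\operatorname{span}\{a_m:m\in S\}$ and $\mathrm{sp}(S)=\mathbb Rb+A_S$. The *sparsity*, *error* and *expansion factor* are
$$L=\mathbb E|T|,\qquad \mathcal E=\mathbb E\operatorname{dist}^2(x,\mathrm{sp}(T)),\qquad \kappa=\max(1,\sigma M/k).$$

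Every SAE with an affine decoder is a coder. Its mean $L_0$ is $L$, and its mean squared error is at least $\mathcal E$.

**Definition 2.4 (D4: samples and deflation).** A *$(p,N)$-sample of $T$* is the union of a set with law $\mu_p$ and $\lfloor N\rfloor$ copies of $T$, all independent. The *deflation* of $A$ by a sample $B$ is the dictionary $\tilde A$ with atoms $\tilde a_m=Q_Ua_m$, where $U=\mathrm{sp}(B)$. We write $\tilde A_S=\operatorname{span}\{\tilde a_m:m\in S\}$.

So deflation projects out the bias, some random atoms, and the atoms active on some fresh unlabelled inputs. A union of independent samples can be coupled to lie inside any sample whose two parameters are at least the sums of theirs.

**Definition 2.5 (D5: accuracy).** Let $1/\eta\ge2$ be an integer and $c=\eta^6/2$. A source and coder are *$\eta$-admissible* if
$$\kappa\,\sigma^{c}\le\eta/4,\qquad \mathcal C\le\eta^4k\Lambda. \tag{2}$$

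Along a sequence of sources and coders, we can let $\eta\to0$ whenever
$$\Lambda\to\infty,\qquad \log\kappa=o(\Lambda),\qquad \mathcal C=o(k\Lambda). \tag{3}$$
If $\sigma=O(k/d)$, the first two conditions say that $k=o(d)$ and $M\le d(d/k)^{o(1)}$. The third allows substantial dependence. For instance, draw $k$ features independently given a hidden topic that raises each probability by a factor of at most $K$. Then $\mathcal C\le k\log K$, so $K=(d/k)^{o(1)}$ is allowed.

## 3 Tools and preliminary facts

### 3.1 Tools

**Tool 3.1 (information; see [19]).** We use the chain rule, data processing and three standard inequalities.

- (a) $I(Z;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|Z}\|\mu)$ for every law $\mu$.
- (b) $\mathrm{KL}(P\|\bigotimes_j\pi_j)\ge\sum_j\mathrm{KL}(P_j\|\pi_j)$, where the $P_j$ are the marginals of $P$.
- (c) $\mathbb E_PG\le\mathrm{KL}(P\|\pi)+\log\mathbb E_\pi e^G$ for bounded $G$.

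The chain rule, followed by (b) conditionally on $Y$, gives
$$\mathrm{KL}\Big(P_{X,Y}\,\Big\|\,\bigotimes_jP_{X_j}\otimes P_Y\Big)=\mathcal C+I(X;Y)\ \ge\ \sum_jI(X_j;Y). \tag{4}$$

**Tool 3.2 (Maurey–Pisier inequality [20]).** If $g$ is a standard Gaussian vector and $F$ is smooth and Lipschitz, then
$$\mathbb E\,e^{F(g)-\mathbb EF(g)}\le\mathbb E\,e^{(\pi^2/8)\|\nabla F(g)\|^2}.$$

### 3.2 Preliminary facts P1–P3

These are versions of known facts. We prove the forms that we need.

**Lemma 3.3 (P1: hiding a set).** Let $S\subseteq[M]$ be random, $0<p<1$, and let $R\sim\mu_p$ be independent of $(Z,S)$. Then $I(Z;R\cup S)\le\mathbb E|S|\log(1/p)$.

*Proof.* Given $(Z,S)$, the law of $R\cup S$ is $\mu_p$ conditioned to contain $S$. Its relative entropy from $\mu_p$ is $|S|\log(1/p)$. Apply Tool 3.1(a) to the pair $(Z,S)$. ∎

**Lemma 3.4 (P2: covering by a denser set).** Let $0<q<p<1$, and let $\nu$ be a law on subsets of $[M]$. There is a coupling of $S\sim\nu$ and $S'\sim\mu_p$ with
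$$\mathbb E|S\setminus S'|\le\frac{\mathrm{KL}(\nu\|\mu_q)}{\log(p/q)}.$$
Credit: this is Marton's coupling [16], in a one-sided form like the inequalities of Talagrand [17].

*Proof.*

*Step 1.* Take independent uniform $\omega_1,\dots,\omega_M\in[0,1]$. Let $\nu_m$ be the conditional probability under $\nu$ that $m\in S$, given $S\cap[m-1]$. Put $m$ in $S$ if $\omega_m\le\nu_m$, and in $S'$ if $\omega_m\le p$. Then $\mathbb E|S\setminus S'|=\sum_m\mathbb E(\nu_m-p)_+$.

*Step 2.* Let $h(u)$ be the relative entropy of Bernoulli$(u)$ from Bernoulli$(q)$. Then $h\ge0$, and $h'(u)=\log\frac{u(1-q)}{q(1-u)}\ge\log(p/q)$ for $p\le u<1$. So $h(u)\ge(u-p)_+\log(p/q)$. By the chain rule, $\sum_m\mathbb Eh(\nu_m)=\mathrm{KL}(\nu\|\mu_q)$. ∎

**Lemma 3.5 (P3: covering by a list).** Let $\nu\ll\pi$ be laws on a finite set, and let $N\ge2$ be an integer. There is a coupling of $Z\sim\nu$ and $(Z_1,\dots,Z_N)\sim\pi^{\otimes N}$ with
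$$\Pr(Z\notin\{Z_1,\dots,Z_N\})\le\frac{2(\mathrm{KL}(\nu\|\pi)+1)}{\log N}.$$
Credit: this is rejection sampling, as in [18].

*Proof.*

*Step 1.* Let $\rho=d\nu/d\pi$ and $\beta=\nu(\rho>\sqrt N)$. Since $u\log(1/u)\le1/e$, we have $\mathbb E_\nu(\log\rho)_+\le\mathrm{KL}(\nu\|\pi)+1/e$. Markov's inequality gives $\beta\le2(\mathrm{KL}(\nu\|\pi)+1/e)/\log N$. We may assume $\beta<1$.

*Step 2.* Accept each $Z_s$ with probability $\rho(Z_s)\mathbf 1[\rho(Z_s)\le\sqrt N]/\sqrt N$. Some entry is accepted with probability $a\ge1-e^{-(1-\beta)\sqrt N}$. On that event, the first accepted entry has law $\nu(\,\cdot\mid\rho\le\sqrt N)$.

*Step 3.* On that event, take this entry as $Z$ with probability $1-\beta$. This uses the measure $a\mathbf 1[\rho\le\sqrt N]\,\nu\le\nu$. In all other cases draw $Z$ from the normalised remainder of $\nu$.

*Step 4.* The failure probability is at most $\beta+(1-\beta)e^{-(1-\beta)\sqrt N}\le\beta+1/(e\sqrt N)$. Now use Step 1 and $\sqrt N\ge\log N$. ∎

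## 4 T1: sparse codes split

A small error says only that the sum $x$ is near the span of the active atoms. That span need not contain any single component. Atoms can serve several components at once, and large coefficients can cancel. The theorem says that one small subspace absorbs all of these effects.

**Theorem 4.1 (splitting).** Let the source and coder be $\eta$-admissible. There are pairwise disjoint sets $T_j\subseteq T$, generated from $(X,T)$, with the following property. If $\tilde A$ is the deflation of $A$ by an independent $(\sigma^c,\sigma^{-1/2})$-sample, then
$$\sum_j\mathbb E\operatorname{dist}^2\big(X_j,\tilde A_{T_j}\big)\le\mathcal E+23\,\eta\,(k+L). \tag{5}$$
The removed subspace satisfies $\mathbb E\dim U\le\eta(1+L/k)\,d$.

The proof hides $T$ among random atoms, which limits the information in each active atom to $\log(1/p)$. In §4.1 we show that so little information cannot make the errors of different components cancel. In §4.2 we show that the components must share this information, and that each needs only as many atoms as its share pays for.

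Credit: sampling coordinates is the method of Katz and Trevisan [12]. Hiding a set in a random set and resampling it comes from proofs of the spread lemma [13, 14]. Inequality (4) is the usual starting point of direct-sum arguments [15].

### 4.1 Errors do not cancel

**Lemma 4.2.** Let $Y$ take finitely many values, and let $Q$ be an orthogonal projection determined by $Y$. Then
$$\sum_j\mathbb E\|QX_j\|^2\le\mathbb E\|Qx\|^2+\frac{8\,(\mathcal C+I(X;Y)+k)}{\Lambda}.$$

*Proof.* Put $s=\Lambda/8$, so that $\sigma=e^{-8s}$.

*Step 1. Reduction.* By Tool 3.1(c) and (4), it suffices to prove
$$\mathbb E\exp\Big(s\sum_j\|\xi_j\|^2-s\Big\|\sum_j\xi_j\Big\|^2\Big)\le e^k \tag{6}$$
for fixed $Q$ and independent $\xi_j$ distributed as $QX_j$. Put $\Gamma_j=\mathbb E\xi_j\xi_j^\top$ and $\Gamma=\sum_j\Gamma_j$. By (1), $\Gamma\preceq\sigma I$, $\operatorname{tr}\Gamma\le k$ and $\sum_j\|\mathbb E\xi_j\|^2\le\sigma k$.

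*Step 2. Fourier form.* For a standard Gaussian $g$ we have $e^{-s\|y\|^2}=\mathbb E_ge^{\mathrm i\sqrt{2s}\langle g,y\rangle}$. So the left side of (6) equals $\mathbb E_g\prod_j\psi_j(g)$, where
$$\psi_j(g)=\mathbb E\exp\big(s\|\xi_j\|^2+\mathrm i\sqrt{2s}\langle g,\xi_j\rangle\big).$$
Since $u\le e^{(u^2-1)/2}$, it is at most $\mathbb E_ge^{F(g)}$, with $F=\frac12\sum_j(|\psi_j|^2-1)$. Let $\xi_j'$ be an independent copy of $\xi_j$, and $\Delta_j=\xi_j-\xi_j'$. Then
$$|\psi_j(g)|^2=\mathbb E\Big[e^{s\|\xi_j\|^2+s\|\xi_j'\|^2}\cos\big(\sqrt{2s}\langle g,\Delta_j\rangle\big)\Big]. \tag{7}$$

*Step 3. Mean.* By (7), $\mathbb E_g|\psi_j|^2=\mathbb Ee^{2s\langle\xi_j,\xi_j'\rangle}$. We have $\mathbb E\langle\xi_j,\xi_j'\rangle=\|\mathbb E\xi_j\|^2$ and $\mathbb E\langle\xi_j,\xi_j'\rangle^2=\operatorname{tr}\Gamma_j^2\le\sigma\operatorname{tr}\Gamma_j$. With $e^u\le1+u+u^2e^{|u|}/2$ this gives
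$$\mathbb E_gF\le(s+s^2e^{2s})\,e^{-8s}k\le k/2 .$$

*Step 4. Gradient.* Differentiate (7) along a unit vector $u$. By $|\sin y|\le|y|$, Cauchy–Schwarz and $\sum_j\mathbb E\Delta_j\Delta_j^\top\preceq2\Gamma$,
$$|\partial_uF|\le se^{2s}\sum_j\mathbb E\big|\langle g,\Delta_j\rangle\langle u,\Delta_j\rangle\big|\le2se^{2s}\sqrt{\sigma\,g^\top\Gamma g}.$$
Hence $\|\nabla F\|^2\le4s^2e^{-4s}\,g^\top\Gamma g\le e^{-2}g^\top\Gamma g$.

*Step 5. Conclusion.* Since $\pi^2/(8e^2)<1/4$ and $\Gamma\preceq I$, Tool 3.2 gives
$$\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{g^\top\Gamma g/4}=\det(I-\Gamma/2)^{-1/2}\le e^{k/2}.$$
With Step 3 this proves (6). ∎

### 4.2 The components share the active atoms

This part uses no linear algebra. A *loss* is a measurable function $f(y,S)$ of a vector $y$ and a set $S\subseteq[M]$ that is non-increasing in $S$ and satisfies $0\le f(y,S)\le\|y\|^2$.

**Proposition 4.3.** Let $0<\alpha\le1/4$, $\alpha^3\Lambda\ge1$ and $\mathcal C\le\alpha^2k\Lambda$. Let $f$ be a loss, and let $T$ be any random subset of $[M]$, with $L=\mathbb E|T|$. There are sets $K_j\subseteq T$, generated from $(X,T)$, such that
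$$\sum_j\mathbb E|K_j|\le L+2\alpha(k+L), \tag{8}$$
$$\sum_j\mathbb Ef(X_j,B\cup K_j)\le\sum_j\mathbb Ef(X_j,T)+18\alpha(k+L), \tag{9}$$
where $B$ is an independent $(3\sigma^{\alpha^3},4\sigma^{-1/3})$-sample of $T$.

*Proof.* Put $L'=L+2\alpha(k+L)\le\frac32(k+L)$ and
$$q=\sigma^{\alpha+2\alpha^2},\quad p=\sigma^{2\alpha^2},\quad p_*=\sigma^{\alpha^3},\quad N=\lceil\sigma^{-1/4}\rceil,\quad J=\lceil\sigma^{-\alpha^2}\rceil .$$

*Step 1. Hide and resample.* Let $R\sim\mu_q$ be independent of $(X,T)$, and put $Y=R\cup T$. Generate $(R^\circ,T^\circ)$ from $Y$, using the conditional law of $(R,T)$ given $Y$. Then $(R^\circ,T^\circ)\sim\mu_q\otimes P_T$ and $T\subseteq Y=R^\circ\cup T^\circ$.

*Step 2. Share the information.* Let $I_j=I(X_j;R^\circ,T^\circ)$. By data processing, (4) and Lemma 3.3,
$$\sum_jI_j\le\mathcal C+L\log(1/q)\le\alpha\Lambda L'. \tag{10}$$
Since $(R^\circ,T^\circ)$ has a product law, the chain rule gives
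$$I_j=\mathbb E\,\mathrm{KL}(P_{T^\circ|X_j}\|P_T)+\mathbb E\,\mathrm{KL}(P_{R^\circ|X_j,T^\circ}\|\mu_q). \tag{11}$$

*Step 3. Cover both parts.* Fix $j$. Apply Lemma 3.5 to $T^\circ$, conditionally on $X_j$. This generates from $(X_j,T^\circ)$ a list whose law given $X_j$ is $P_T^{\otimes N}$. Let $G_j$ be the event that $T^\circ$ is on the list.

Next apply Lemma 3.4 to $R^\circ$, conditionally on $(X_j,T^\circ)$. This generates from $(X_j,T^\circ,R^\circ)$ a set $R_j$ whose law given $(X_j,T^\circ)$ is $\mu_p$.

Given $(X_j,T^\circ)$, the list and $R_j$ are independent. Hence $X_j$, the list and $R_j$ are mutually independent. The union $W_j$ of $R_j$ and the listed sets is therefore a $(p,N)$-sample independent of $X_j$. Put $K_j=T\setminus W_j$ on $G_j$, and $K_j=\emptyset$ otherwise.

*Step 4. Size.* On $G_j$ we have $T^\circ\subseteq W_j$, so $K_j\subseteq R^\circ\setminus R_j$. By Lemma 3.4 and (11), $\mathbb E|K_j|\le I_j/\log(p/q)=I_j/(\alpha\Lambda)$. With (10) this proves (8).

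*Step 5. Loss.* On $G_j$ we have $T\subseteq W_j\cup K_j$. Thus
$$f(X_j,W_j\cup K_j)\le f(X_j,T)+\|X_j\|^2\mathbf 1[G_j^c].$$
By Lemma 3.5, (11) and $\|X_j\|\le1$, the last term has expectation at most $2(I_j+\mathbb E\|X_j\|^2)/\log N$. These bounds sum to at most $8\alpha L'+8k/\Lambda$. Since $1/\Lambda\le\alpha^3$,
$$\sum_j\mathbb Ef(X_j,W_j\cup K_j)\le\sum_j\mathbb Ef(X_j,T)+13\alpha(k+L). \tag{12}$$
The sample $W_j$ may still depend on the pair $(X_j,K_j)$. The remaining steps remove this dependence.

*Step 6. Hide and resample again.* Fix $j$. Let $R_*\sim\mu_{p_*}$ be independent of everything so far, and put $Y_*=R_*\cup K_j$. Generate $(W^\circ,K^\circ)$ from $(X_j,Y_*)$, using the conditional law of $(W_j,K_j)$ given $(X_j,Y_*)$. Then $K^\circ\subseteq Y_*$, and $(X_j,W^\circ,K^\circ)$ has the law of $(X_j,W_j,K_j)$. By Lemma 3.3 with $Z=(X_j,W_j,K_j)$,
$$\mathbb E\,\mathrm{KL}\big(P_{W_j,K_j|X_j,Y_*}\,\big\|\,P_{W_j,K_j|X_j}\big)=I(W_j,K_j;Y_*\mid X_j)\le\alpha^3\Lambda\,\mathbb E|K_j|. \tag{13}$$

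*Step 7. An independent sample.* Apply Lemma 3.5 to $(W^\circ,K^\circ)$, conditionally on $(X_j,Y_*)$. This gives a list of $J$ pairs $(W^{(s)},K^{(s)})$ with conditional law $(P_{W_j,K_j|X_j})^{\otimes J}$.

The list is generated from $(X_j,Y_*)$, so it has the same conditional law given $(X_j,K_j,R_*)$. Because $W_j$ is independent of $X_j$, the $W^{(s)}$ are independent $(p,N)$-samples, jointly independent of $(X_j,K_j,R_*)$. Hence
$$B_j=R_*\cup W^{(1)}\cup\dots\cup W^{(J)}$$
is independent of $(X_j,K_j)$.

*Step 8. Loss again.* If $(W^\circ,K^\circ)$ is on the list, then $W^\circ\cup K^\circ\subseteq B_j\cup K_j$. By Lemma 3.5, (13) and the equality of laws in Step 6,
$$\mathbb Ef(X_j,B_j\cup K_j)\le\mathbb Ef(X_j,W_j\cup K_j)+\frac{2\big(\alpha^3\Lambda\,\mathbb E|K_j|+\mathbb E\|X_j\|^2\big)}{\alpha^2\Lambda}.$$
The last terms sum to at most $2\alpha L'+2\alpha k\le5\alpha(k+L)$.

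*Step 9. One sample for all $j$.* We have $p_*+Jp\le3\sigma^{\alpha^3}$ and $JN\le4\sigma^{-1/3}$. Both $B_j$ and $B$ are independent of $(X_j,K_j)$, and $B_j$ can be coupled to lie inside $B$. So $\mathbb Ef(X_j,B\cup K_j)\le\mathbb Ef(X_j,B_j\cup K_j)$. With Step 8 and (12) this proves (9). ∎

### 4.3 Proof of Theorem 4.1

Put $\alpha=\eta^2$. By (2), $c\Lambda\ge\log8$, so $\eta^6\Lambda\ge4$. The hypotheses of Proposition 4.3 therefore hold.

*Step 1. Separate the errors.* Let $R$ be independent of $(X,T)$, with law $\mu_p$ for $p=\sigma^{\eta^4}$. Define the loss
$$f_0(y,S)=\mathbb E_R\operatorname{dist}^2(y,\mathrm{sp}(R\cup S)).$$
Apply Lemma 4.2 with $Y=R\cup T$ and $Q=Q_{\mathrm{sp}(Y)}$. Here $\mathbb E\|Qx\|^2\le\mathcal E$, and $I(X;Y)\le\eta^4\Lambda L$ by Lemma 3.3. So
$$\sum_j\mathbb Ef_0(X_j,T)\le\mathcal E+8\eta^4(k+L)+2\eta^6k\le\mathcal E+2\eta(k+L).$$

*Step 2. Iterate.* Define $f_{s+1}(y,S)=\mathbb E_{B'}f_s(y,B'\cup S)$, where $B'$ is a $(3\sigma^{\eta^6},4\sigma^{-1/3})$-sample of $T$. Each $f_s$ is a loss.

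Start from $T^{(0)}=T$. Apply Proposition 4.3 to $f_s$ and $T^{(s)}$ to obtain sets $K_j^{(s)}$, and put $T^{(s+1)}=\bigcup_jK_j^{(s)}\subseteq T^{(s)}$. A sample of $T^{(s)}$ can be coupled to lie inside a sample of $T$. By induction, (9) and monotonicity give, for $0\le s<1/\eta$,
$$\sum_j\mathbb Ef_{s+1}(X_j,T^{(s+1)})\le\sum_j\mathbb Ef_{s+1}(X_j,K_j^{(s)})\le\mathcal E+\big(2\eta+18(s+1)\eta^2\big)(k+L).$$
The right side is at most $\mathcal E+20\eta(k+L)$.

*Step 3. Find a round with little overlap.* The numbers $\mathbb E|T^{(s)}|$ are non-increasing and lie in $[0,L]$. So some $s<1/\eta$ has $\mathbb E|T^{(s)}|-\mathbb E|T^{(s+1)}|\le\eta L$. Fix this $s$ and write $K_j=K_j^{(s)}$. By (8),
$$\mathbb E\Big[\sum_j|K_j|-\Big|\bigcup_jK_j\Big|\Big]\le\eta L+2\eta^2(k+L)\le2\eta(k+L). \tag{14}$$

*Step 4. Make the groups disjoint.* Put $T_j=K_j$ if $K_j$ meets no earlier set $K_{j'}$, and $T_j=\emptyset$ otherwise. Each discarded set contributes at least $1$ to the bracket in (14), and discarding it raises the loss by at most $1$. Hence
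$$\sum_j\mathbb Ef_{s+1}(X_j,T_j)\le\mathcal E+22\eta(k+L).$$

*Step 5. Collect the samples.* By (2), $4/\eta\le\sigma^{-c}$. The densities of the samples in $f_{s+1}$ sum to at most $(4/\eta)\sigma^{2c}\le\sigma^c$. Together they use at most $(4/\eta)\sigma^{-1/3}\le\sigma^{-1/2}$ copies of $T$. So, for the subspace $U$ of the theorem,
$$\sum_j\mathbb E\operatorname{dist}^2(X_j,U+A_{T_j})\le\mathcal E+22\eta(k+L). \tag{15}$$

*Step 6. The subspace is small.* We have $\mathbb E\dim U\le1+\sigma^cM+\sigma^{-1/2}L$. By (2) and $k\ge1$,
$$\sigma\,\mathbb E\dim U\le\sigma+\sigma^c\kappa k+\sigma^{1/2}L\le\eta(k+L).$$
With $\sigma\ge k/d$ this gives the dimension bound. Since $U$ is independent of $X$, (1) also gives $\sum_j\mathbb E\|\Pi_UX_j\|^2\le\eta(k+L)$.

*Step 7. Conclusion.* The space $U+A_{T_j}$ is the orthogonal sum of $U$ and $\tilde A_{T_j}$. Therefore
$$\operatorname{dist}^2(X_j,\tilde A_{T_j})=\operatorname{dist}^2(X_j,U+A_{T_j})+\|\Pi_UX_j\|^2 .$$
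Now (15) and Step 6 give (5). ∎

## 5 T2: the sparsity–error frontier is additive

An SAE sees many components at once, and could in principle exploit this. The next theorem shows that it gains almost nothing. Its statement involves no deflation.

Let $\mathcal E_{\rm joint}(M,L)$ be the infimum of the error over coders with $M$ atoms and sparsity at most $L$. Let $\mathcal E_{\rm sep}(M,L)$ be the infimum of
$$\sum_j\mathbb E\operatorname{dist}^2(X_j,A_{T_j})$$
over dictionaries with $M$ atoms and sets $T_j$, each generated from $X_j$ alone, with $\sum_j\mathbb E|T_j|\le L$.

**Theorem 5.1 (direct sum).** If the components are independent and (2) holds, then for every $L\ge0$,
$$\mathcal E_{\rm sep}(M,L)-23\eta(k+L)\ \le\ \mathcal E_{\rm joint}(M,L)\ \le\ \mathcal E_{\rm sep}(M,L).$$

*Proof.*

*Step 1. Upper bound.* Given separate codes, put $T=\bigcup_jT_j$. The residuals $r_j=X_j-\Pi_{A_{T_j}}X_j$ are independent. With the bias $b=\sum_j\mathbb Er_j$,
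$$\mathcal E\le\mathbb E\Big\|\sum_j(r_j-\mathbb Er_j)\Big\|^2\le\sum_j\mathbb E\|r_j\|^2 .$$
Drawing $T$ from its conditional law given $x$ gives an encoder that sees only $x$, with the same sparsity and error.

*Step 2. Lower bound.* Apply Theorem 4.1 to a coder. The sample is independent of $(X,(T_j)_j)$, so some fixed value of $\tilde A$ satisfies (5). Disjointness gives $\sum_j\mathbb E|T_j|\le L$. Both quantities depend only on the laws of the pairs $(X_j,T_j)$, so each $T_j$ can be regenerated from $X_j$ alone. ∎

This justifies computing the optimal loss one component at a time, as scaling models such as [8] do. It needs neither orthogonal features nor an assumption that each latent serves one feature.

## 6 T3: certificates from sparsity and error

Once the code is split, recovery is a matter of counting. A component that is not matched by one atom must either use a second atom or leave an error.

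**Definition 6.1.** Let $T_j$ and $\tilde A$ be as in Theorem 4.1, let $0<t<1$, and let $r\ge1$ be an integer. A nonzero component $X_j$ is *$(t,r)$-captured* if $|T_j|\le r$ and
$$\operatorname{dist}^2(X_j,\tilde A_{T_j})\le(1-t^2)\|X_j\|^2 .$$
For $r=1$ this means that $X_j$ has its own active atom $m$, with $|\cos(\tilde a_m,X_j)|\ge t$. The *recovery law* is
$$\varphi_t(\ell,\varepsilon)=\Big(1-(\ell-1)_+-\frac{\varepsilon-t^2(1-\ell)_+}{1-t^2}\Big)_+ .$$

**Theorem 6.2 (certificate).** Let the source and coder be $\eta$-admissible. Put $\ell=L/k$ and $\varepsilon=\mathcal E/k+23\eta(1+\ell)$.

(a) For $\lambda>0$ let $w(s)=\min\{r\lambda,\ (1-t^2)s,\ (s-\lambda)_+\}$. Then
$$\mathbb E\sum_{j\text{ not }(t,r)\text{-captured}}w(\|X_j\|^2)\ \le\ \varepsilon k+\lambda L-\sum_j\mathbb E\min(\|X_j\|^2,\lambda).$$

(b) In a feature model with $t\ge1/\sqrt2$, the expected number of $(t,1)$-captured components is at least $k\varphi_t(\ell,\varepsilon)$, and
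$$\mathbb E\,\mathrm{FRR}_t(\tilde A)\ge\varphi_t(\ell,\varepsilon).$$

(c) In the same setting, the expected fraction of features within angle $\arccos t$ of a span of at most $r$ deflated atoms is at least
$$1-\frac{\ell-1}{r}-\frac{\varepsilon}{1-t^2}.$$

*Proof.*

*Step 1.* Put $s=\|X_j\|^2$ and $C_j=\operatorname{dist}^2(X_j,\tilde A_{T_j})+\lambda|T_j|$. There are three cases.

- If $T_j=\emptyset$, then $C_j=\min(s,\lambda)+(s-\lambda)_+$.
- If $|T_j|>r$, then $C_j\ge\lambda+r\lambda$.
- If $1\le|T_j|\le r$, then $C_j\ge\lambda$, and $C_j\ge\lambda+(1-t^2)s$ when $X_j$ is not captured.

In each case $C_j\ge\min(s,\lambda)+w(s)\mathbf 1[X_j\text{ not captured}]$.

*Step 2.* By (5) and disjointness, $\sum_j\mathbb EC_j\le\varepsilon k+\lambda L$. This proves (a).

*Step 3.* In a feature model, $s\in\{0,1\}$. Let $k\theta$ be the expected number of nonzero components that are not captured. For $\lambda\le1$, (a) reads $w(1)\,\theta\le\varepsilon+\lambda(\ell-1)$. Since $t^2\ge1/2$, both $\lambda=(1-t^2)/r$ and $\lambda=t^2$ give $w(1)=1-t^2$. Hence
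$$\theta\le\frac{\varepsilon}{1-t^2}+\frac{\ell-1}{r},\qquad \theta\le\frac{\varepsilon-t^2(1-\ell)}{1-t^2}.$$
For $r=1$, use the first bound if $\ell\ge1$ and the second if $\ell<1$. This gives $1-\theta\ge\varphi_t(\ell,\varepsilon)$.

*Step 4.* Let $\mathcal G$ be the set of features within angle $\arccos t$ of a span of at most $r$ deflated atoms. Every captured component equals $\pm v_i$ for some $i\in\mathcal G$. The set $\mathcal G$ is independent of $X$, and each feature occurs $k/n$ times on average. So $k(1-\theta)\le(k/n)\,\mathbb E|\mathcal G|$. This completes (b) and (c). ∎

Part (b) also certifies the encoder. Captured components have distinct atoms. So, in expected counts, at least a fraction $\varphi_t/\ell$ of all latent activations point after deflation at a feature that is present in the input.

Part (a) covers unequal amplitudes and frequencies. Suppose that the components are independent and are multiples of the features. By Step 1 of Theorem 5.1, the true dictionary achieves $\mathcal E+\lambda L\le\sum_j\mathbb E\min(\|X_j\|^2,\lambda)$. The weighted number of misses is then at most the SAE's excess objective over the true dictionary, plus $23\eta(k+L)$.

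**Corollary 6.3 (across seeds).** Let two coders for one feature model be $\eta$-admissible, let $t\ge1/\sqrt2$, and let $\varphi,\varphi'$ be their bounds in Theorem 6.2(b). In expectation, at least $n(\varphi+\varphi'-1)$ features are recovered by both deflated dictionaries. For each such feature $i$, the local angular distance of [1] satisfies
$$\delta_i^\angle(\tilde A,\tilde A';t)\le2\arccos t.$$
That is, every atom of either dictionary with absolute cosine at least $t$ with $v_i$ is within line angle $2\arccos t$ of an atom of the other.

*Proof.* The count follows from Theorem 6.2(b) and a union bound. The angle bound is the triangle inequality for line angles, applied through $v_i$. ∎

## 7 T4: the law and its range are sharp

We first show that no choice of a small subspace gives a better law. This includes subspaces chosen with knowledge of $V$.

**Lemma 7.1.** Fix $0<t'<t$ and let $n\to\infty$. Suppose that $\sum_m\|\Pi_U\hat a_m\|^2=o(n)$, and that every vector has absolute cosine at least $t$ with only $O(1)$ features. Then only $o(n)$ of the features with $c_i(A)\le t'+o(1)$ have $c_i(Q_UA)\ge t$.

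*Proof.* Fix $\beta>0$ with $(t'+\beta)/\sqrt{1-\beta^2}<t$. If $\|\Pi_U\hat a_m\|\le\beta$, then
$$|\cos(Q_Ua_m,v_i)|\le\frac{c_i(A)+\beta}{\sqrt{1-\beta^2}},$$
so eventually this atom recovers none of these features. There are $o(n)$ other atoms, and each recovers $O(1)$ features. ∎

**Theorem 7.2 (the law is exact).** Consider feature models with independent components, $n\ge d\to\infty$, $k=o(d)$, $\|V\|_{\rm op}=O(1)$, and $|\langle v_i,v_{i'}\rangle|\le1/2$ for $i\ne i'$. Fix $t\in[1/\sqrt2,1)$, $\ell>0$, $\varepsilon\ge(1-\ell)_+$ and $\delta>0$. There are coders with
$$M\le2n,\qquad L\le(\ell+o(1))k,\qquad \mathcal E\le(\varepsilon+o(1))k,$$
such that every sequence of subspaces with $\dim U=o(d)$ has
$$\limsup\mathrm{FRR}_t(Q_UA)\le\varphi_t(\ell,\varepsilon)+\delta .$$

These coders satisfy (3). The restriction on $\varepsilon$ excludes only infeasible values, because (5) leaves at least $k-L$ nonzero components with an empty group on average.

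*Proof.*

*Step 1.* We have $n\le d\|V\|_{\rm op}^2=O(d)$. For a uniformly random orthogonal matrix $O$, the spherical cap bound gives $\Pr(|\langle v_i,Ov_{i'}\rangle|>u)\le2e^{-du^2/2}$. So we can fix $O$ with $\max_{i,i'}|\langle v_i,Ov_{i'}\rangle|=o(1)$. Fix $t'\in(1/2,t)$ and put
$$a_i^\pm=t'v_i\pm\sqrt{1-t'^2}\,Ov_i .$$

*Step 2.* Divide the features into four classes, with the following proportions up to rounding.

| Proportion | Atoms for feature $i$ | Squared distance from $v_i$ to their span |
|---|---|---|
| $\pi_0=(1-\ell)_+$ | none | $1$ |
| $\pi_2=\min\{1,(\ell-1)_+\}$ | $a_i^+,\ a_i^-$ | $0$ |
| $\pi_1=\min\{1-\pi_0-\pi_2,\ \frac{\varepsilon-\pi_0}{1-t'^2}\}$ | $a_i^+$ | $1-t'^2+o(1)$ |
| $\pi_*=1-\pi_0-\pi_1-\pi_2$ | $v_i$ | $0$ |

Activate the atoms of the features that are present. Then $L/k\le1-\pi_0+\pi_2+o(1)\le\ell+o(1)$. By Step 1 of Theorem 5.1, $\mathcal E/k\le\pi_0+(1-t'^2)\pi_1+o(1)\le\varepsilon+o(1)$.

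*Step 3.* Features outside the last class have $c_i(A)\le t'+o(1)$. The matrix of normalised atoms has bounded operator norm, so $\sum_m\|\Pi_U\hat a_m\|^2=O(\dim U)=o(n)$. A vector recovers at most $\|V\|_{\rm op}^2/t^2$ features. By Lemma 7.1, $\mathrm{FRR}_t(Q_UA)\le\pi_*+o(1)$. Finally, $\pi_*\to\varphi_t(\ell,\varepsilon)$ as $t'\uparrow t$. ∎

Say that a sequence of coders *splits* if, for some subspaces $U$ and disjoint sets $T_j\subseteq T$, the left side of (5) with $\tilde A=Q_UA$ is at most $\mathcal E+o(k)$. By Theorem 4.1, every sequence with $L=O(k)$ that satisfies (3) splits.

**Proposition 7.3 (each hypothesis is needed).** Fix $\gamma\in(0,1)$ and $t\in[1/\sqrt2,1)$. Each of the following occurs for a sequence of feature models and coders with $\sigma\to0$, $\mathcal E=0$ and $L=O(k)$.

- (a) *Width.* $\mathcal C=0$ and $\log\kappa\le\gamma\Lambda$, but the coders do not split.
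- (b) *Dependence.* $\kappa=O(1)$ and $\mathcal C\le\gamma k\Lambda$, but the coders do not split.
- (c) *Deflation.* Condition (3) holds and $L\le k$, but $\mathrm{FRR}_t(A)=0$.
- (d) *Overcompleteness.* For any fixed integer $r\ge2$: $\mathcal C=0$, $n=d^r$, $M=2n$ and $L\le(1+1/r)k$, but $\mathrm{FRR}_t(Q_UA)\to0$ whenever $\dim U=o(d)$.

*Proof of (a).*

*Step 1.* Fix an odd $r>1/\gamma$. Let $d=m^r$ with $m\to\infty$, and index the coordinates by words in $[m]^r$. Let $X_1,X_2$ be independent uniform basis vectors, so $k=2$ and $\sigma=2/d$. For each word of length $r+1$, with prefix $h$ and suffix $h'$ of length $r$, take the atom $e_h+e_{h'}$. Then $\kappa=d^{1/r}$.

*Step 2.* Concatenate the words of $X_1$ and $X_2$, and let $h_0,\dots,h_r$ be the successive windows of length $r$. Activate the $r$ atoms $e_{h_{s-1}}+e_{h_s}$. Their alternating sum is $X_1+X_2$, so $\mathcal E=0$.

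*Step 3.* Suppose that the coders split. Since $\mathbb E\operatorname{dist}^2(X_1,\tilde A_T)\ge\mathbb E\|\Pi_UX_1\|^2=\dim U/d$, we have $\dim U=o(d)$. Each window is uniform, and two given windows coincide with probability at most $1/m$. So with probability $1-o(1)$ the windows are distinct and $\Pi_U$ has norm $o(1)$ on the span of $e_{h_0},\dots,e_{h_r}$.

*Step 4.* On that event, $y=\sum_s(-1)^se_{h_s}$ is orthogonal to $A_T$. So it has inner product $o(1)$ with every vector in the unit ball of $\tilde A_T$. As $\langle y,X_1\rangle=1$ and $\|y\|^2=r+1$, we get $\operatorname{dist}^2(X_1,\tilde A_T)\ge1/(r+1)-o(1)$. This is a contradiction. ∎

*Proof of (b).* Let $d$ be even and pair the coordinates. Let $X_1$ be a uniform basis vector. With probability $\gamma$ let $X_2$ be its partner, and otherwise an independent uniform basis vector. Convexity of relative entropy gives $\mathcal C\le\gamma\log d\le\gamma k\Lambda$ for $d\ge4$.

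Take as atoms the basis vectors and the $d/2$ sums of partners. Code a pair of partners by its one atom, and every other input by its basis vectors. On a pair of partners, one of $T_1,T_2$ is empty. So the left side of (5) is at least $\gamma$. ∎

*Proof of (c).* Let $x$ be a sum of $k=o(d)$ independent uniform basis vectors, and let $u=d^{-1/2}(1,\dots,1)^\top$. The atoms $e_i+2u$ and the bias $-2ku$ reconstruct $x$ exactly with at most $k$ atoms. Every $c_i(A)$ equals $1/\sqrt5+o(1)<t$. ∎

*Proof of (d).* Take $V$ with $n=d^r$, $\|V\|_{\rm op}^2=O(n/d)$, and all entries and pairwise inner products uniformly $o(1)$. Independent uniform unit vectors have these properties with high probability. Let $x$ be a sum of $k=r$ independent uniform features.

Choose $h:[n]\to[d]$ with fibres of equal size. Take the atoms $v_i+2e_{h(i)}$ and all $d^r$ sums $e_{h_1}+\dots+e_{h_r}$. Then at most $r+1$ atoms reconstruct $x$ exactly.

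Every $c_i(A)$ is at most $1/\sqrt5+o(1)$. Also $\sum_m\|\Pi_U\hat a_m\|^2=O(n/d)\dim U=o(n)$, and by near-orthogonality a vector recovers at most two features. Lemma 7.1 completes the proof. ∎

## 8 Contributions and open problems

| What is new | Label | Closest earlier work |
|---|---|---|
| Arbitrary sparse codes split among weakly dependent components | Theorem 4.1 | Uniqueness at the true sparsity [2, 5]; methods of [12–18] |
| The optimal frontier is additive over components | Theorem 5.1 | Additive loss model [8] |
| Certificates from sparsity and error, also across seeds | Theorem 6.2, Corollary 6.3 | Certificates from two given dictionaries [1] |
| The recovery law is exact, and the range of splitting is sharp | Theorem 7.2, Proposition 7.3 | The factor $2$ in [5]; co-occurrence in [7] |

### 8.1 Limitations

- *Rate.* For bounded $\kappa$ and independent components, (2) permits $\eta$ of order $(\log\Lambda/\Lambda)^{1/6}$. This certifies nothing at the dimension $d=100$ used in [1].
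- *Model.* The certificate assumes the source model and needs $k$. It does not test either.
- *Averages.* The bounds count features in expectation. They do not say which features are recovered.
- *Deflation.* By Proposition 7.3(c), sparsity and error alone cannot certify the recovery rate of the raw dictionary.

### 8.2 Open problems

1. *Finite sizes.* Is the remainder in (5) a power of $\sigma$ times $k+L$, for independent components and bounded $\kappa$? Does deflation reduce seed dependence in trained SAEs?
2. *Polynomial overcompleteness.* For bounded $k$, incoherent features with $n=d^r$, $M=O(n)$ and zero error, is the guaranteed recovery rate $(1-r(\ell-1))_+$? Proposition 7.3(d) shows that it vanishes at $\ell=1+1/r$.
3. *Hierarchies.* What replaces splitting when $\mathcal C$ is of order $k\Lambda$, as it is when child features determine rare parents?
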